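\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Auctioning Multiple Goods with Known Floors:\\ Minimax Regret beyond Dominant Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer sells several goods to $I$ bidders who have additive private values and a common prior that she does not know. She minimizes her worst-case regret over priors and equilibria. Zhang (2022) shows that a dominant-strategy auction is optimal if she knows only upper bounds on values. I let her also know, for each good, a floor that applies to every bidder's value. Let $W$ be the sum over goods of the largest upper bound minus the floor. With at least 30 bidders, the minimax regret is exactly $W/e$, and separate auctions with side bets come arbitrarily close to it. This formula can fail with two or three bidders. If upper bounds are the same across bidders, the best regret of a dominant-strategy mechanism tends to $e^{1/I}W/e$ as the floors grow relative to the ranges. For such upper bounds and every $I\ge2$, all dominant-strategy mechanisms are strictly suboptimal once the floors are high enough.
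\end{abstract}

\section{Introduction}

Robust auction theory often concludes that a designer with little information may as well ignore what bidders believe about one another. \cite{zhang} proves a strong result of this kind. His designer sells many goods and knows only an upper bound on each value. She may use any mechanism that secures participation, and she evaluates it at the worst common prior and the worst equilibrium. Her minimax regret is $1/e$ times the largest possible surplus, and separate second-price auctions with random reserves attain it.

In this paper, I ask how far that result extends when the designer also knows that the goods are worth something. For each good she knows a \textit{floor} below which no bidder's value falls. A resale market open to all bidders would supply such a floor.

It may seem that the floor can simply be subtracted from all values. For one good with values in $[a,b]$, this suggests a minimax regret of $(b-a)/e$, which is indeed a lower bound. But a reserve price works by withholding the good, and withholding now costs at least $a$. The designer could sell the good at price $a$ whenever the reserve is not met. Then a high bidder can pose as a low one and hope to get the bargain. In a dominant-strategy mechanism that always sells, some bidder gets it with probability at least $1/I$ when everyone reports the floor, where $I$ is the number of bidders. This multiplies the regret by $e^{1/I}$.

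The main result is that, with enough bidders, general mechanisms avoid this loss entirely. Write $W$ for the sum over goods of the largest upper bound minus the floor. If $I\ge30$, the minimax regret is exactly $W/e$, for any number of goods, any floors common to the bidders, and any upper bounds (Theorem \ref{t1}). The minimax regret is an infimum, and I construct mechanisms that come within any $\varepsilon>0$ of it. They sell the goods separately, and their guarantee holds in every equilibrium under every common prior.

The second result is that dominant strategies fall short (Theorem \ref{t2}). Suppose that upper bounds are the same across bidders. If $I\ge30$, dominant-strategy mechanisms are bounded away from the optimum whenever each floor exceeds $1/e$ times the corresponding range. For every $I\ge2$, they are bounded away from it when the floors are high enough. For example, with two bidders and values in $[2,3]$, the minimax regret is at most $0.5$, while every dominant-strategy mechanism has worst-case regret above $0.53$. The same lower bound applies to all mechanisms if bidders need not share a prior. So with floors, the mere existence of a common prior has value to the designer.

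Some condition on the number of bidders is needed in Theorem \ref{t1}. For one good with a common upper bound, the formula fails with two bidders at every positive floor, and with three bidders at high floors (Proposition \ref{p6}). I do not settle whether it holds for $4\le I\le29$.

The mechanism has two ingredients. The first is a contest for the bargain. Each bidder submits a value and a second message that determines his rank in the contest. Side bets ensure that a lone high bidder can profit much from the contest only if, under the same prior, there is often no high bidder or there are often several. The second ingredient makes regret strictly smaller than $(b-a)/e$ in both of these events. With no high bidder, little surplus is at stake. With several, the designer sells a share to the runner-up at a price above the floor. For $I\ge30$, these savings cover the cost of the contest.

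After a review of related work, Section \ref{s2} sets up the model and Section \ref{s3} develops the method. Section \ref{s4} contains the main result, and Section \ref{s5} treats fewer bidders. Sections \ref{s6} and \ref{s7} discuss the results and conclude.

\subsection{Related Work}

The closest work is \cite{zhang}, whose model I use and whose worst-case distribution gives the lower bound in Theorem \ref{t1}. He builds on \cite{bs}, who solve the one-bidder, one-good problem, and on \cite{kkr}, who treat dominant-strategy mechanisms for many bidders and goods.

\cite{abb} study a positive floor. They find the minimax regret dominant-strategy mechanism for one good and i.i.d.\ values, and they extend the result to some forms of positive dependence. I borrow two objects from them: the pooling auction, used in Proposition \ref{p4}, and the distributions with constant virtual value, used in Proposition \ref{p6}. I allow arbitrary correlation and general mechanisms.

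\cite{bctyz} prove that dominant-strategy auctions are robustly optimal among all mechanisms when the seller knows the expected highest or second-highest value, even under arbitrary correlation. Theorem \ref{t2} shows that the analogous equivalence fails for regret with known support. \cite{ce} justify dominant strategies by constructing beliefs against which nothing does better, and they show by example that such beliefs cannot always come from a common prior. Proposition \ref{p3} follows their idea. \cite{fh} exhibit a gap between truthful and non-truthful prior-independent mechanisms in a different problem, welfare maximization with budgets.

The use of side bets goes back to \cite{cm}, where the designer knows the prior. Bounding all equilibria at once by adding the gains from selected deviations to the objective is the method of \cite{du} and \cite{bd21,bd24}. My virtual regret is a version of the strategic virtual objective of Brooks and Du, and the idea of choosing transfers to even it out is also theirs. Here the deviation depends on the bidder's own value, and messages form a tree.

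\section{Model}\label{s2}

There are $I\ge2$ risk-neutral bidders and $J$ goods. Preferences are additive across goods and quasilinear. Bidder $i$ knows his value $v_i^j$ for each good $j$. The designer knows only that
\[
v_i^j\in[a^j,\bar v_i^j],\qquad a^j\ge0 .
\]
Let $b^j=\max_i\bar v_i^j$, $w^j=b^j-a^j>0$ and $W=\sum_jw^j$. Upper bounds are \textit{symmetric} if $\bar v_i^j=b^j$ for all $i$ and $j$. The model of \cite{zhang} has $a^j=0$.

A bidder's type consists of his values and possibly a further signal from a standard Borel space. Types are drawn from a common prior. My upper bounds allow signals and my lower bounds do not use them, so the results hold under either convention.

A \textit{mechanism} maps message profiles measurably to allocation probabilities and payments. It must \textit{secure participation}: each bidder has a message that gives him a nonnegative payoff whatever his values and the other messages. To exclude guarantees that hold only for lack of equilibria, I also require a Bayes Nash equilibrium to exist under every prior that is absolutely continuous with respect to the product of the bidders' marginals. This covers all independent priors and all priors with countable support. Equilibrium payments are taken to be integrable.

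\textit{Regret} is the full surplus $\sum_j\max_iv_i^j$ minus revenue. The \textit{regret cap} of a mechanism is the supremum of expected regret over all common priors, absolutely continuous or not, and all equilibria. The \textit{minimax regret} $R^*$ is the infimum of the regret cap over mechanisms. A \textit{dominant-strategy mechanism} is a direct mechanism in which truthful reporting is optimal and gives a nonnegative payoff against all reports of the others. The infimum of the regret cap over these mechanisms is $R^{DS}$.

\section{Methodology}\label{s3}

I build mechanisms one good at a time. Drop the index $j$ and write $x_i=(v_i-a)/w\in[0,1]$. A \textit{rule} is a measurable map $q:[0,1]^I\to[0,1]^I$ such that $\sum_iq_i=1$ and each $q_i$ is nondecreasing in $x_i$. Define
\[
u_i(x)=\int_0^{x_i}q_i(t,x_{-i})\,dt,\qquad p_i(x)=x_iq_i(x)-u_i(x),\qquad r(x)=\max_ix_i-\sum_ip_i(x).
\]
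I call $p_i\ge0$ the \textit{premium}. If bidder $i$ pays $aq_i+wp_i$, then truthful reporting is dominant, his payoff is $wu_i$, and regret is $wr$. The floor drops out because the good is always sold.

\subsection{Side Bets}

Fix an integer $K\ge2$ and a finite partition of $[0,1]$ into intervals, called \textit{letters}. A \textit{record} is a word $h_i$ of length $|h_i|\in\{0,\dots,K-1\}$. Bidder $i$ will submit a report $x_i$ and a record $h_i$ of his choice. His \textit{state} $\omega_i$ is the word obtained by appending to $h_i$ the letter that contains $x_i$.

Suppose a rule $q^h$ is given for each profile $h$ of records. The \textit{virtual regret} is
\[
\tilde r(x,h)=r^h(x)-\sum_i(K-|\omega_i|)\big[u_i^{(\omega_i,h_{-i})}(x)-u_i^h(x)\big].
\]
Here and below, a term with the factor $K-|\omega_i|$ is zero when $|\omega_i|=K$.

A \textit{test} fixes a word of length $K$ for each bidder. It then draws $L_1,\dots,L_I$ independently and uniformly from $\{1,\dots,K\}$, and lets $\omega_i$ be the first $L_i$ letters of bidder $i$'s word. States are independent in a test. The first lemma shows that tests nevertheless control every correlated prior.

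\begin{lemma}\label{l1}
Let $F$ be a real function of state profiles such that $\tilde r(x,h)\le F(\omega)$ for all $(x,h)$. Suppose that $\E F\le R$ in every test. Then for every $J$, all floors and upper bounds, and every $\varepsilon>0$, some mechanism that sells the goods separately has regret cap at most $RW+\varepsilon$.
\end{lemma}

\begin{proof}
\textit{Step 1: Bets.} Put $F_0=F-R$. For $i=1,\dots,I$ in turn, and for each word $\tau$ of length at most $K$, define
\[
\Gamma_i(\tau,\omega_{-i})=\begin{cases}\sum_{\tau'}F_{i-1}(\tau',\omega_{-i})&\text{if }|\tau|<K,\\ 0&\text{if }|\tau|=K,\end{cases}
\]
where $\tau'$ runs over the nonempty prefixes of $\tau$, including $\tau$ itself. With $h_i$ denoting $\omega_i$ without its last letter, define
\[
F_i(\omega)=F_{i-1}(\omega)-\Gamma_i(\omega_i,\omega_{-i})+\Gamma_i(h_i,\omega_{-i}).
\]
If $|\omega_i|<K$, then $F_i(\omega)=0$. If $|\omega_i|=K$, then $F_i(\omega)$ is the sum of $F_{i-1}(\cdot,\omega_{-i})$ over the nonempty prefixes of $\omega_i$. By induction, $F_I(\omega)$ vanishes unless all $I$ words have length $K$. In that case it equals $K^I(\E F-R)$ for the test given by these words. Hence $F_I\le0$ everywhere.

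Bidder $i$'s \textit{bet} is $g_i(h_i,\omega_{-i})=\Gamma_i(h_i,\omega_{-i})/(K-|h_i|)$. It is zero at the empty record and does not depend on his own report.

\textit{Step 2: Mechanism.} Fix $\delta\in(0,1)$. For each good, every bidder submits a report and a record. With probability $1-\delta$, the designer allocates by $q^h$ and charges $aq_i^h+w(p_i^h-g_i)$. With probability $\delta$, she gives the good to bidder $i$ with probability $x_i/I$ and charges $(ax_i+wx_i^2/2)/I$.

Reporting $0$ with the empty record secures participation. Given any record and any messages of the others, a truthful report is optimal in the first branch and uniquely optimal in the second. So reports are almost surely truthful in every equilibrium.

Once reports are fixed to be truthful, the choice of records is a Bayesian game with finitely many actions and bounded measurable payoffs. Such a game has an equilibrium whenever the prior is absolutely continuous with respect to the product of its marginals \citep{mw,balder}. Together with truthful reports, this is an equilibrium of the mechanism.

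\textit{Step 3: Regret.} Fix a common prior, an equilibrium and a good. Bidder $i$ could replace his record $h_i$ for this good by $\omega_i$ with probability $(K-|\omega_i|)/K$. This deviation is not profitable. Suppressing $x$ and $\omega_{-i}$,
\[
\E\Big[(K-|\omega_i|)\big(u_i^{(\omega_i,h_{-i})}-u_i^h+g_i(\omega_i)-g_i(h_i)\big)\Big]\le0 .
\]
The definition of the bet gives
\[
(K-|\omega_i|)\big(g_i(\omega_i)-g_i(h_i)\big)=g_i(h_i)+\Gamma_i(\omega_i)-\Gamma_i(h_i).
\]
All the expectations are under the same prior, so summing over $i$ yields
\[
\E\Big[r^h+\sum_ig_i(h_i)\Big]\le\E\Big[\tilde r-\sum_i\big(\Gamma_i(\omega_i)-\Gamma_i(h_i)\big)\Big]\le R+\E F_I\le R .
\]
Thus expected regret from the good is at most $wR$ in the first branch. It is at most $b$ in the second. Sum over goods and take $\delta$ small.
\end{proof}

\subsection{Ranked Shares}

I mostly use two letters. Given $\theta\in(0,1)$, call a report \textit{low} if it is at most $\theta$ and \textit{high} otherwise. Let $z_i$ be the number of low letters in bidder $i$'s record. His \textit{ranked share} is
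\begin{equation}\label{share}
s_i=\frac{2}{I(I-1)}\sum_{l\ne i}\Big(\one\{z_i>z_l\}+\tfrac12\one\{z_i=z_l\}\Big).
\end{equation}
This is his chance of winning when two bidders are drawn at random and the larger $z$ wins. The vector $s$ lies in $S=\{s\in[0,2/I]^I:\sum_is_i=1\}$.

\begin{lemma}\label{l2}
Let $D\ge0$, and let $(q^s)_{s\in S}$ be rules with the following properties.
\begin{itemize}
\item[(a)] If $s'_k\le s_k$ for all $k\ne i$, then $q_i^{s'}\ge q_i^s$.
\item[(b)] For all $s$ and $x$,
\[
r^s(x)\le\begin{cases}R-\frac{8D}{3I}&\text{if no report is high},\\[2pt] R+Ds_k&\text{if only $k$'s report is high},\\[2pt] R-\frac{2D}{I}\big(\frac13+\frac2{I-1}\big)&\text{if at least two reports are high}.\end{cases}
\]
\end{itemize}
Then the conclusion of Lemma \ref{l1} holds.
\end{lemma}

\begin{proof}
Let records determine $s$ by \eqref{share}. Appending a letter to $h_i$ weakly lowers every other bidder's share, so (a) gives $\tilde r\le r$. I may therefore take $F$ to be the right side of (b).

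Fix a test in which bidder $i$'s word has $K\lambda_i$ low letters. Call him low or high according to the last letter of his state. Put $\eta_i=1-\lambda_i$ and $\mu=\sum_i\eta_i$. Let $P_0$ be the probability that nobody is high, and $P_2$ the probability that at least two bidders are high.

Always $z_k\le K\lambda_k$. For each integer $z$, the event that $l$ is low and $z_l=z$ has probability at most $1/K$. By independence,
\begin{align}
\E\sum_ks_k\one\{\text{only $k$ is high}\}
&\le\frac2{I(I-1)}\sum_k\sum_{l\ne k}\eta_k\Big(\lambda_k+\frac1K\Big)\prod_{i\ne k,l}\lambda_i\notag\\
&\le\frac2I\Big(\mu P_0+\frac{2P_2}{I-1}\Big)+\frac2K.\label{lone}
\end{align}
The second step uses $\lambda_k\le\lambda_k\lambda_l+\eta_l$.

Next I claim that
\begin{equation}\label{count}
\mu P_0\le\tfrac43P_0+\tfrac13P_2 .
\end{equation}
This is clear if $P_0=0$ or $\mu\le1$. Otherwise, use $\eta_i/\lambda_i\ge e^{\eta_i}-1$ and $e^{\eta_i}-1\le(e-1)\eta_i$ to get
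\[
\frac{P_2}{P_0}=\sum_{|T|\ge2}\prod_{i\in T}\frac{\eta_i}{\lambda_i}\ge e^\mu-1-\sum_i(e^{\eta_i}-1)\ge e^\mu-1-(e-1)\mu,
\]
where $T$ runs over sets of bidders. Expanding at $\mu=1$, the last expression is at least $(\mu-1)+(\mu-1)^2\ge3\mu-4$. This proves \eqref{count}.

By \eqref{lone} and \eqref{count}, $\E F\le R+2D/K$ in every test. Apply Lemma \ref{l1} with $K$ large.
\end{proof}

\section{Main Result}\label{s4}

I define the mechanism in Section \ref{s41} and two distributions in Section \ref{s42}. Section \ref{s43} states the theorems, and Section \ref{s44} proves them.

\subsection{Separate Auction with Ranked Shares}\label{s41}

Let $I\ge30$ and $\theta=1/3$. For a scalar $t\in[1/3,1]$, let $y=y(t)=\max\{0,1+\ln t\}$. This is the allocation probability of \cite{bs}. Define
\begin{gather*}
\phi(t)=\tfrac37\,t\,y(1-y),\qquad B(t)=\tfrac1{28}(1-y)+3\phi(t),\\
A(t)=y-\tfrac37y(1-y)+\tfrac1{14}(1-y)^2(1+2y).
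\end{gather*}
Order the bidders by report, breaking ties by index, and let $t$ be the highest report. The rule $q^s$ has three cases.
\begin{enumerate}
\item If no report is high, bidder $i$ receives the good with probability $s_i$.
\item If only $k$'s report is high, he receives it with probability $\max\{s_k,y(t)\}$. The others split the remaining probability equally.
\item If at least two reports are high, the first bidder receives it with probability $A(t)$ and the second with probability $B(t)$. The others split the remaining probability equally.
\end{enumerate}
The \textit{separate auction with ranked shares} uses these rules for each good, with the shares \eqref{share} and the payments constructed in Lemma \ref{l1}. Its parameters are $K$ and $\delta$.

\subsection{Joint Distributions}\label{s42}

For $m\in(0,1)$, write $X\sim ER(m)$ if $X$ takes values in $[m,1]$ and $\Pr(X\ge t)=m/t$ there. This is an equal-revenue distribution with an atom of size $m$ at $1$. If $Q$ is bounded and $U(t)=U(m)+\int_m^tQ$, then Fubini's theorem gives
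\begin{equation}\label{er}
\E X=m-m\ln m,\qquad \E[XQ(X)-U(X)]=mQ(1)-U(m).
\end{equation}

The first distribution comes from Proposition 2 of \cite{zhang}. It states that, for zero floors and any upper bounds, there is a prior with independent bidders under which every participation-securing mechanism has expected regret at least $\sum_j\max_i\bar v_i^j/e$ in every equilibrium. Take that prior for the upper bounds $\bar v_i^j-a^j$, and add $a^j$ to all values for good $j$. Call the result $\pi^*$.

The second distribution is for symmetric upper bounds. Given $\kappa>1/e$, let $\rho=\rho_I(\kappa)$ be the unique solution of
\begin{equation}\label{rho}
\rho=\exp\Big(-1+\frac{1-\rho/\kappa}{I}\Big).
\end{equation}
The right side decreases in $\rho$. It follows that $1/e<\rho<e^{-1+1/I}$, and that $\rho\to e^{-1+1/I}$ as $\kappa\to\infty$. Define $\lambda\in(0,1)$ by $\lambda\kappa=(1-\lambda)\rho/I$. Under $\pi^\kappa$, values are $v_i^j=a^j+x_iw^j$. With probability $\lambda$, all $x_i$ are zero. Otherwise, one uniformly chosen bidder has $x_i\sim ER(\rho)$ and the others have zero.

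\subsection{Formal Statement: Theorems \ref{t1} and \ref{t2}}\label{s43}

\begin{theorem}\label{t1}
Let $I\ge30$. For any number of goods, any floors $a^j$ and any upper bounds $\bar v_i^j$,
\[
R^*=\frac We=\sum_j\frac{\max_i\bar v_i^j-a^j}{e}.
\]
The regret cap of the separate auction with ranked shares tends to $R^*$ as $K\to\infty$ and $\delta\to0$. Under $\pi^*$, no mechanism has an equilibrium with expected regret below $R^*$.
\end{theorem}

\begin{theorem}\label{t2}
Let $I\ge2$. Suppose that upper bounds are symmetric and that $a^j\ge\kappa w^j$ for all $j$, where $\kappa>1/e$. Then
\[
\frac We<\rho_I(\kappa)\,W\le R^{DS}\le e^{1/I}\,\frac We .
\]
If $I\ge30$, then $R^{DS}>R^*$. For every $I\ge2$, $R^{DS}>R^*$ whenever $\kappa$ exceeds a constant that depends only on $I$.
\end{theorem}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}\label{s44}

\subsubsection{Upper Bound on Regret for the Auction with Ranked Shares}

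\begin{proposition}\label{p1}
If $I\ge30$, the maps $q^s$ of Section \ref{s41} are rules, and they satisfy the hypotheses of Lemma \ref{l2} with $R=1/e$ and $D=I/(e(I-1))$.
\end{proposition}

\begin{proof}
\textit{Step 1: Properties of $A$ and $B$.} The functions $A$ and $\phi$ are continuous, and they are constant on $[1/3,1/e]$. On $(1/e,1)$,
\begin{equation}\label{slope}
\phi'(t)=\tfrac37(1-y-y^2),\qquad tA'(t)+\phi'(t)=1 .
\end{equation}
So $A$ is nondecreasing. Expanding the definitions gives, on $[1/3,1]$,
\begin{align}
A+B-y&\ge\tfrac37y(1-y)(3t-1)\ge0,\label{ab1}\\
1-A-B&=\tfrac1{28}(1-y)(25+10y+4y^2-36ty)\ge0,\label{ab2}\\
A-B&=\tfrac1{28}(1-y)+y-\tfrac1{14}y(1-y)(5+2y+18t)\ge0.\label{ab3}
\end{align}
For the sign in \eqref{ab2}, use $t\le1$ and $25-26y+4y^2=3+(1-y)(22-4y)$. For the sign in \eqref{ab3}, use $(1-y)(5+2y)\le5$ and $(1-y)t\le1/e$.

\textit{Step 2: Monotonicity.} By \eqref{ab2} and \eqref{ab3}, all allocation probabilities are nonnegative. Fix the reports of the bidders other than $i$. If they are all low, then $q_i^s$ equals $s_i$ up to $1/3$ and $\max\{s_i,y(x_i)\}$ afterwards. This is nondecreasing.

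Otherwise, let $m>1/3$ be the highest of them. As $x_i$ rises, $q_i^s$ starts at the constant
\[
\frac{1-\max\{s_k,y(m)\}}{I-1}\qquad\text{or}\qquad\frac{1-A(m)-B(m)}{I-2},
\]
according to whether one other bidder $k$ is high or several are. It keeps this value at least on $[0,1/3]$. It equals $B(m)$ when $i$ is high and second, and $A(x_i)$ when he is first. By \eqref{ab1} and $I\ge30$, the initial constant is at most $(1-y(m))/28\le B(m)$. Together with \eqref{ab3}, this shows that $q_i^s$ is nondecreasing. It also gives
\begin{equation}\label{rent}
u_i^s(x)\le x_iB(m)-\phi(m)\qquad\text{for }1/3\le x_i\le m .
\end{equation}
Property (a) of Lemma \ref{l2} is immediate from the three cases that define $q^s$. It remains to check (b).

\textit{Step 3: No high report.} Here $r^s\le1/3$. This suffices because
\[
\frac{8D}{3I}\le\frac{8}{87e}<\frac{3-e}{3e}=\frac1e-\frac13 .
\]

\textit{Step 4: One high report.} The high bidder $k$ pays the premium $\max\{0,x_k-e^{s_k-1}\}$. Since $s_k\le2/I$,
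\[
r^s\le e^{s_k-1}\le\frac1e\Big(1+\frac{s_k}{1-s_k/2}\Big)\le\frac1e+Ds_k .
\]

\textit{Step 5: At least two high reports.} Since
\[
\frac{2D}I\Big(\frac13+\frac2{I-1}\Big)\le\frac{70}{2523e}<\frac1{35e},
\]
it suffices to show that $1/e-r^s\ge1/(35e)$.

Let $t\ge m>1/3$ be the two highest reports. By \eqref{rent}, applied with highest rival report $t$, the second bidder's premium is at least $\phi(t)$. By \eqref{rent} again, the first bidder's premium is at least
\[
tA(t)-\int_m^tA-mB(m)+\phi(m)=m\big(A(m)-B(m)\big)+\phi(m)+\int_m^t\tau A'(\tau)\,d\tau .
\]
Add the two premiums and use \eqref{slope} to obtain
\begin{equation}\label{two}
r^s\le\max\{m,1/e\}-m\big(A(m)-B(m)\big)-2\phi(m).
\end{equation}
If $m\le1/e$, this gives $1/e-r^s\ge m/28>1/84>1/(35e)$.

Now let $m>1/e$ and $y=y(m)$, so that $m=e^{y-1}$. By \eqref{ab3} and \eqref{two},
\[
\frac1e-r^s\ge\frac m{14}\Big[14(e^{-y}-1+y)+\frac{1-y}2-y(1-y)(2y-7+18m)\Big].
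\]
The first term in brackets is at least $7y^2-\frac73y^3$. Since $(1-y)e^y\le1-y^2/2$ and $18/e<20/3$,
\[
(1-y)(2y-7+18m)\le-\tfrac13+9y-\tfrac{16}3y^2 .
\]
So the bracket is at least $\frac12(1-y)+\frac13y(1-3y)^2$. As $m\ge(1+y)/e$,
\[
\frac1e-r^s\ge\frac1{14e}\Big[\frac{1-y^2}2+\frac{y(1+y)}3(1-3y)^2\Big].
\]
If $y\le4/9$, the first term in this bracket exceeds $2/5$. If $y>4/9$, then $y(1+y)/3>1/5$, so the bracket is at least
\[
\frac{1-y^2}2+\frac{(1-3y)^2}5=\frac25+\frac{13y^2-12y+3}{10}>\frac25 .
\]
In both cases $1/e-r^s\ge1/(35e)$.
\end{proof}

\subsubsection{Lower Bound on Regret for $\pi^*$}

\begin{proposition}\label{p2}
Under $\pi^*$, every equilibrium of every mechanism has expected regret at least $W/e$.
\end{proposition}

\begin{proof}
Subtract $a^j$ from all values for good $j$, and subtract $\sum_ja^jq_i^j$ from bidder $i$'s payment. Payoffs do not change, so equilibria and participation security are preserved. Regret falls by $\sum_ja^j(1-\sum_iq_i^j)\ge0$. The expected regret that remains is at least $W/e$, by the result of \cite{zhang} stated in Section \ref{s42}.
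\end{proof}

Bidders are independent under $\pi^*$, so every mechanism has an equilibrium there. Propositions \ref{p1} and \ref{p2} and Lemma \ref{l2} therefore prove Theorem \ref{t1}.

\subsubsection{Lower Bound on Regret for Dominant Strategies}

I prove a stronger statement than Theorem \ref{t2} needs. Let values be drawn from $\pi^\kappa$, but give the bidders the following beliefs. A bidder with $x_i>0$ is certain, correctly, that $x_{-i}=0$. A bidder with $x_i=0$ does not update: he believes that $x_{-i}$ has its unconditional distribution.

\begin{proposition}\label{p3}
Under the hypotheses of Theorem \ref{t2}, take any mechanism and any strategy profile in which every type best responds given these beliefs. Then expected regret under $\pi^\kappa$ is at least $\rho W$. In particular, $R^{DS}\ge\rho W$.
\end{proposition}

\begin{proof}
At the type profile $x$, let $WU_k(x)$ be bidder $k$'s expected payoff, let $q_k^j(x)$ be his expected allocation, and let $Q_k(x)=\sum_jw^jq_k^j(x)/W$. Regret divided by $W$ equals
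\[
\max_kx_k-\sum_k\big(x_kQ_k(x)-U_k(x)\big)+\frac1W\sum_ja^j\Big(1-\sum_kq_k^j(x)\Big).
\]
The last term is nonnegative. At $x=0$ it is at least $\kappa(1-\sigma)$, where $\sigma=\sum_kQ_k(0)$.

Let $\mathbf e_i$ be the $i$th unit vector and let $X\sim ER(\rho)$. The positive types of bidder $i$ are certain that $x_{-i}=0$, so the envelope formula holds for $t\mapsto U_i(t\mathbf e_i)$ on $[\rho,1]$. Type $\rho$ can imitate type $0$, so $U_i(\rho\mathbf e_i)\ge U_i(0)+\rho Q_i(0)$. By \eqref{er},
\[
\E\big[X-XQ_i(X\mathbf e_i)+U_i(X\mathbf e_i)\big]\ge-\rho\ln\rho+\rho Q_i(0)+U_i(0).
\]
Hence expected regret divided by $W$ is at least
\begin{multline*}
\lambda\kappa(1-\sigma)+(1-\lambda)\Big(-\rho\ln\rho+\frac{\rho\sigma}I\Big)\\
+\sum_k\Big[\Big(\lambda+\frac{1-\lambda}I\Big)U_k(0)+\frac{1-\lambda}I\sum_{i\ne k}\E U_k(X\mathbf e_i)\Big].
\end{multline*}
The $k$th bracket is the payoff that type $0$ of bidder $k$ expects, divided by $W$. It is nonnegative by participation security. By the choice of $\lambda$, the first line does not depend on $\sigma$. Evaluating it at $\sigma=1-\rho/\kappa$ and using \eqref{rho} gives $\rho$.

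In a dominant-strategy mechanism, truthful reporting is a best response under these beliefs. It is also an equilibrium under the common prior $\pi^\kappa$. So the regret cap is at least $\rho W$.
\end{proof}

Proposition \ref{p3} and Theorem \ref{t1} give the lower bound in Theorem \ref{t2} and the strict gap for $I\ge30$. Since $\rho_I(\kappa)\to e^{-1+1/I}$, the remaining two claims follow from Proposition \ref{p4} below.

\section{Fewer Bidders}\label{s5}

\subsection{A Strict Improvement: $I\ge2$}

\begin{proposition}\label{p4}
For each $I\ge2$ there is a constant $c_I<e^{-1+1/I}$ such that, for every $J$ and all floors and upper bounds, $R^{DS}\le e^{-1+1/I}W$ and $R^*\le c_IW$.
\end{proposition}

\begin{proof}
The \textit{pooling rule} with threshold $\tau$ and shares $s$ gives the good to the highest bidder if his report exceeds $\tau$, and otherwise allocates by $s$. Its total premium is $0$ if no report exceeds $\tau$. It is $\tau(1-s_k)$ if only $k$'s report does, and at least $\tau$ if several do.

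Put $\nu=1-1/I$, $\gamma=8/(3I)$ and $\theta=\frac54e^{-\nu}<1$. For small $\alpha\ge0$, put
\[
D=\alpha\theta,\qquad\tau_0=\frac{e^{-\nu(1-\alpha)}}{1+\alpha(1+\gamma)},\qquad R(\alpha)=\tau_0+\gamma D .
\]
Let $q^s$ be the following mixture of pooling rules. With probability $\alpha$, the threshold is $\theta$ and the shares are $s$. The remaining probability is spread over thresholds in
\[
[\tau_0,\theta]\cup[\theta+(1+\gamma)D,\,1]
\]
with density $1/(\nu\tau)$, and these use equal shares. By the choice of $\tau_0$, the density integrates to $1-\alpha$. Property (a) of Lemma \ref{l2} holds.

Let $t$ be the highest report. An equal-share rule with threshold $\tau<t$ yields a premium of at least $\nu\tau$. So the equal-share rules together yield at least the length of the set of their thresholds below $t$. If no report is high, then
\[
r^s\le\tau_0=R(\alpha)-\gamma D .
\]
If only $k$'s report is high, then
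\[
r^s\le\tau_0+(1+\gamma)D-D(1-s_k)=R(\alpha)+Ds_k .
\]
If at least two reports are high, each threshold $\tau\le\theta$ yields at least $\tau$, and so
\[
r^s\le R(\alpha)-\frac{\theta-\tau_0}{I-1}.
\]
As $\alpha\to0$, $D$ vanishes while $\theta-\tau_0\to e^{-\nu}/4$. Thus (b) holds for small $\alpha$, and $R^*\le R(\alpha)W$. Moreover $R(0)=e^{-\nu}$ and
\[
R'(0)=e^{-\nu}(\nu-1-\gamma)+\gamma\theta=-\frac{e^{-\nu}}{3I}<0 .
\]
Take $c_I=R(\alpha)$ for a small $\alpha>0$.

At $\alpha=0$, the rule does not depend on $s$ and has $r\le e^{-\nu}$ everywhere. Use it for each good without records or bets, mixed with the probability-$\delta$ branch of Lemma \ref{l1}. Truthful reporting is then strictly dominant. Letting $\delta\to0$ gives the bound on $R^{DS}$.
\end{proof}

\subsection{Two and Three Bidders}

With two bidders, a rule that ignores reported values gives a sizable improvement. The reports then affect revenue through the bets.

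\begin{proposition}\label{p5}
If $I=2$, then $R^*\le W/2$.
\end{proposition}

\begin{proof}
Use $K$ letters, each an interval of length $1/K$. Give the good to the bidder with the longer record, breaking ties evenly. All premiums are zero and $u_i^h=x_iq_i^h$. Let $\xi_i$ be the left endpoint of the last letter of $\omega_i$, and let $\Delta_i\ge0$ be the rise in $q_i^h$ when $h_i$ gains a letter. Virtual regret is at most
\[
F=\frac1K+\max_i\xi_i-\sum_i(K-|\omega_i|)\,\xi_i\Delta_i .
\]
In a test, $\xi_i$ is a function of $L_i$, and $\E[\Delta_i\mid L_i]=1/K$ for $L_i<K$. Let $\eta_i=\eta_i(t)=\Pr(\xi_i>t)$. The event $\{\xi_i>t\}$ consists of $K\eta_i$ values of $L_i$, so
\[
\E\big[(1-L_i/K)\one\{\xi_i>t\}\big]\ge\frac{0+1+\dots+(K\eta_i-1)}{K^2}\ge\frac{\eta_i^2}2-\frac1{2K}.
\]
Therefore
\[
\E F\le\frac2K+\int_0^1\Big(\eta_1+\eta_2-\eta_1\eta_2-\frac{\eta_1^2+\eta_2^2}2\Big)dt\le\frac2K+\frac12,
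\]
because the integrand equals $\frac12-\frac12(1-\eta_1-\eta_2)^2$. Apply Lemma \ref{l1} with $K$ large.
\end{proof}

The next result shows that Theorem \ref{t1} cannot extend below four bidders.

\begin{proposition}\label{p6}
Let $J=1$, and let every bidder's range of values be $[a,b]$.
\begin{itemize}
\item[(i)] If $I=2$ and $a>0$, then $R^*>W/e$. If also $a\ge b/3$, then $R^*\ge(\ln3-\frac23)W$.
\item[(ii)] If $I=3$ and $a\ge0.185\,b$, then $R^*>W/e$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $k\in(0,a/b]$ and put $c=(a-kb)/(1-k)\ge0$, so that $b-c=W/(1-k)$. Let $v_i=c+(b-c)X_i$, where the $X_i\sim ER(m_i)$ are independent and $m_i\ge k$. These values lie in $[a,b]$.

By the envelope formula, participation security and \eqref{er}, bidder $i$'s expected payment in any equilibrium is at most $c\,\E q_i+(b-c)\E[q_i\one\{X_i=1\}]$. So expected revenue is at most $c+(b-c)\Pr(\max_iX_i=1)$, and
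\[
\frac{R^*}W\ge\frac{\E\max_iX_i-\Pr(\max_iX_i=1)}{1-k}.
\]

For $I=2$ and $(m_1,m_2)=(m,k)$, the numerator is $-(m+k)\ln m-2k(1-m)$. With $m=1/e$ and $k\le1/e$, the bound equals
\[
\frac1e+\frac k{1-k}\Big(\frac3e-1\Big)>\frac1e .
\]
With $m=k=1/3$, it equals $\ln3-\frac23$.

For $I=3$ and $m_1=m_2=m_3=k$, the bound equals
\[
\frac{3k}{1-k}\Big(-\ln k-\frac32+2k-\frac{k^2}2\Big).
\]
At $k=0.185$, where $-\ln k>1.687399$, this exceeds $0.36792$. Finally, $1/e<0.36788$.
\end{proof}

\begin{remark}
Take two bidders and one good with values in $[a,a+1]$, where $a\ge2$. Then
\[
0.43<R^*\le0.5<0.53<\rho_2(2)\le R^{DS},
\]
and $R^{DS}\to e^{-1/2}\approx0.607$ as $a\to\infty$.
\end{remark}

\section{Discussion}\label{s6}

\subsection{Solution Concept}

The gain over dominant strategies does not rely on favorable equilibrium selection. It does rely on the common prior, which enters in Step 3 of Lemma \ref{l1}. Proposition \ref{p3} shows that this assumption cannot be dropped. In contrast, the guarantee of \cite{zhang} for zero floors essentially survives without it.

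The mechanisms secure participation, as the model requires. However, the bets may be large, and a bidder who submits a nonempty record may lose money ex post. I make no claim about the minimax regret under limited liability. Nor do I claim that a single mechanism attains the infimum in Theorem \ref{t1}.

\subsection{Small Floors}

Theorem \ref{t2} needs some lower bound on $\kappa$. Let $I\ge30$ and suppose that $a^j\le(1/e-1/3)w^j$ for all $j$. Use the allocation of Section \ref{s41} with $s=0$ and no bets, so that the good is withheld when no report is high. Regret from good $j$ in that event is at most $a^j+w^j/3\le w^j/e$. Steps 1, 2, 4 and 5 of Proposition \ref{p1} give monotonicity and cover the other events. After the $\delta$-perturbation, this shows that $R^{DS}=R^*=W/e$. Thus, with at least 30 bidders and symmetric upper bounds, dominant strategies suffice for small floors and fail for large ones.

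\section{Concluding Remarks}\label{s7}

Zhang's theorem gives a formula for the minimax regret, shows that the goods can be sold separately, and shows that dominant strategies suffice. With at least 30 bidders, the first two conclusions extend to arbitrary floors common to the bidders, once values are measured from the floors. The third fails for every $I\ge2$ when upper bounds are symmetric and floors are high. The least number of bidders from which the formula $W/e$ always holds lies between 4 and 30. Determining it, and finding the exact minimax regret for two bidders, remain open.

\end{document}
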